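# Unique Decomposition and Equivalence of Embedded Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal models with hidden variables are equivalent when they generate the same distributions over the observed variables. Here the observed variables range over arbitrary finite sets and the hidden ones are unrestricted, so all constraints count, including inequalities. We prove that every equivalence class has a unique finest partition of the variables into confounded components, called cores. Every model can be reduced to its cores by local operations. Two reduced models are equivalent if and only if they have the same graphical pattern and their cores are equivalent one by one.

If no confounded component has more than $k$ variables, it follows that equivalence is determined by submodels on $k+2^k$ variables. For each fixed $k$ it is therefore decidable in polynomial time, using a finite table that we do not show to be computable from $k$. We give an explicit criterion when the components contain no triangles, and characterize the arrows between cores that occur in every equivalent model. Deciding the equivalence of single components of arbitrary size remains open.

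## 1 Introduction

Observational data can support a feature of a causal model only if all equivalent models share that feature. For directed acyclic graphs (dags) without hidden variables, equivalence means having the same links and the same uncoupled head-to-head nodes [Verma and Pearl 90]. That paper also sought a canonical representation for *embedded* models, in which some variables are hidden, and proposed to define genuine causation in terms of it.

An *embedded causal model* $G$ consists of a dag on a set $V$ of observed variables and a collection of *hidden causes*, each with a set of children in $V$. Every dag with hidden variables can be put in this form without changing its observed distributions [Evans 16]. A *theory* on $G$ specifies a finite domain for each observed variable, independent distributions for the hidden causes, and a *mechanism* $f_v(x_v\mid x_{pa(v)},\lambda_v)$ for each $v\in V$. Here $pa(v)$ is the set of observed parents of $v$, and $\lambda_v$ lists its hidden causes. Let $M(G)$ be the set of distributions on $V$ generated by such theories. We write $G\equiv H$, and call the models *equivalent*, if $M(G)=M(H)$.

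For example, take the complete dag with order $u,v,w$, and add a hidden cause of $v$ and $w$. The added cause is superfluous, since the dag already generates every distribution. Now delete the arrow $u\to w$. There is still no conditional independence, but the model obeys the instrumental inequality [Pearl 95], and no equivalent model is free of hidden causes. A representation built from independencies cannot tell these models apart.

Equivalence with respect to independencies has a graphical characterization [Ali et al 09]. Much less is known about equivalence as defined above. There are sufficient rules, which add arrows or divide hidden causes [Henson et al 14], [Evans 16], [Ansanelli et al 25]. The classes are known for three observed variables and partly known for four [Evans 16], [Ansanelli et al 25]. A model is equivalent to an ordinary dag exactly when it imposes no inequality constraint [Evans 23]. There is also a characterization for linear non-Gaussian mechanisms [Dai et al 26].

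This paper gives a structure theorem for all embedded models. A *district* is a maximal set of variables connected by hidden causes. Equivalent models may have different districts and incompatible causal orders. We show that there is nevertheless one equivalent model whose districts refine those of all the others. Among models with this finest partition, the arrows between districts are fixed, apart from the usual reversals among unconfounded variables. The equivalence problem thus reduces to single districts.

Section 2 introduces an operation that splits a district. Section 3 proves that models with no further splits have a canonical pattern. Section 4 applies the result to deciding equivalence and to identifying genuine causes.

## 2 Districts and Splits

Two variables are *siblings* if they share a hidden cause, and *linked* if they are siblings or are joined by an arrow. Districts are the connected components of the sibling relation. A district is *nontrivial* if it has at least two members. Its members are then *confounded*, and all other variables are *unconfounded*. A hidden cause with only one child is absorbed into that child's mechanism.

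Write $fam(S)$ for $S$ together with its parents, and $an(S)$ for $S$ together with its ancestors. A set is *ancestral* if $an(S)=S$. An *order* of $G$ is a total order in which all arrows point forward, and $pre(v)$ is the set of variables before $v$. The restriction $G_S$ deletes the observed variables outside $S$. An *uncoupled head-to-head node* is a configuration $u\to v\leftarrow w$ with $u,w$ unlinked.

If $\Gamma$ is a union of districts, each theory defines the *kernel*
$$Q_\Gamma(x)=\sum_\lambda \pi(\lambda)\prod_{v\in\Gamma}f_v(x_v\mid x_{pa(v)},\lambda_v),$$
where $\pi$ is the distribution of the hidden causes. A kernel sums to one over $x_\Gamma$. Let $K_G(\Gamma)$ be the set of these kernels. Let $G[\Gamma]$ be obtained from $G$ by removing the parents and hidden causes of every variable outside $\Gamma$. Then $G[\Gamma]\equiv H[\Gamma]$ if and only if $K_G(\Gamma)=K_H(\Gamma)$.

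We use four standard facts.

**(F1)** A distribution on $S$ is in $M(G_S)$ if and only if its extension by constants is in $M(G)$. So $G\equiv H$ implies $G_S\equiv H_S$. Taking pairs shows that equivalent models have the same links. Taking triples shows that they have the same uncoupled head-to-head nodes at any variable that is unconfounded in both. If $S$ is ancestral, the marginals of $M(G)$ on $S$ form $M(G_S)$.

**(F2)** For fixed observed domains, $M(G)$ and $K_G(\Gamma)$ are closed. Indeed, each variable may be replaced by its response function, which has finitely many values. Finitely many outputs generated from independent sources can always be generated from sources of bounded finite cardinality [Rosset et al 18], and compactness follows. To prove an inclusion, it therefore suffices to consider theories with finite hidden causes and strictly positive mechanisms.

**(F3)** The distribution $P$ generated by a theory is the product of its district kernels, and these can be chosen independently. Given an order, put
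$$P[\Gamma](x)=\prod_{v\in\Gamma}P(x_v\mid x_{pre(v)}).$$
Then $Q_\Gamma(x)=P[\Gamma](x)$ wherever $P(x)>0$ [Tian and Pearl 02]. Thus a positive distribution $P$ is in $M(G)$ if and only if $P[\Gamma]\in K_G(\Gamma)$ for every district $\Gamma$.

**(F4)** If $u\to v$ is an arrow of $G$, then $M(G)$ is closed under appending any function of the value of $u$ to the value of $v$. The children of $v$ simply ignore the addition.

Let $G\cup H$ be the directed graph containing the arrows of both models. It may have cycles, and we call its strongly connected components *blocks*. List the blocks so that arrows between them point forward. Ordering each block according to $G$, or according to $H$, gives a *block order* of the corresponding model. If $\Gamma$ is a union of blocks, both orders give the same $P[\Gamma]$.

The first lemma allows a set of districts to be examined, and replaced, in isolation.

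**Lemma 1** *Let $\Gamma$ be a union of districts of $G$.*

*(1) Suppose that $G\equiv H$, that $\Gamma$ is also a union of districts of $H$, and that the models have the same arrows between $\Gamma$ and $V-\Gamma$. Then no block meets both sets, and $G[\Gamma]\equiv H[\Gamma]$.*

*(2) Suppose that $J\equiv G[\Gamma]$, and that no variable outside $\Gamma$ has a parent or sibling in $J$. Giving the members of $\Gamma$ the parents and hidden causes they have in $J$ turns $G$ into an acyclic, equivalent model. The arrows between $\Gamma$ and $V-\Gamma$ are unchanged.*

**Proof:** (1) Call $\Gamma$ and $V-\Gamma$ the two sides. Let $t\to v_1\to\cdots\to v_r$ be a path of $G\cup H$, with $t$ on one side and all the $v_i$ on the other. We claim that each of $G$ and $H$ has a directed path from $t$ to $v_r$ that stays on the second side after leaving $t$.

For $r=1$ this is assumed. For larger $r$, induction gives such a path in a model containing the last arrow, say $G$. Let $Y$ be its vertex set. In $G_Y$, and hence in $H_Y$, all the variables can equal one fair coin. In $H_Y$ the variable $t$ has no sibling. It has no parent either, since that arrow would also belong to $G$ and close a cycle. Any other parentless variable of $H_Y$ would therefore be independent of $t$. So all of $Y$ descends from $t$ in $H_Y$, which proves the claim.

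By the claim, a cycle of $G\cup H$ meeting both sides would give a cycle of $G$. Hence $\Gamma$ is a union of blocks. Multiply a positive $Q\in K_G(\Gamma)$ by the uniform distribution on $V-\Gamma$ to obtain $P\in M(G)=M(H)$. Using block orders, $Q=P[\Gamma]\in K_H(\Gamma)$. The other inclusion is symmetric.

(2) By (F1), $J$ and $G[\Gamma]$ have the same arrows entering $\Gamma$, so the claim applies to them. A cycle in the new graph would have to meet both sides. Each of its passages through $\Gamma$ could then be rerouted along arrows of $G$, giving a cycle of $G$. Equivalence follows from (F3). □

Arrows between unconfounded variables behave as they do in ordinary dags. The argument is that of [Chickering 95].

**Lemma 2** *Suppose $G$ and $H$ have the same links and the same unconfounded variables. Suppose they also have the same arrows between confounded and unconfounded variables, and the same uncoupled head-to-head nodes at unconfounded variables. Then reorienting the arrows of $H$ between unconfounded variables to agree with $G$ gives a model equivalent to $H$.*

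**Proof:** Fix an order of $H$. Among its arrows $y\to z$ that need reversing, choose one with $z$ earliest, and then with $y$ latest. Every link at $y$ or $z$ is an arrow in both models.

Let $u\to y$ in $H$. Then $G$ contains $u\to y\leftarrow z$ while $H$ does not, so $u$ and $z$ are linked. Acyclicity gives $u\to z$ in $H$.

Conversely, let $u\to z$ in $H$ with $u\neq y$. The same reasoning shows that $u$ and $y$ are linked. If $y\to u$ in $H$, our choice of $y$ and $z$ would put the cycle $y\to u\to z\to y$ in $G$. So $u\to y$ in $H$.

Thus $pa(z)=pa(y)\cup\{y\}$ in $H$. Reversing $y\to z$ preserves acyclicity, and by Bayes' rule it preserves $M(H)$. The hypotheses still hold by (F1), so we may repeat the step. □

We now define the operation that divides a district. It extends the division of a hidden cause in [Evans 16], with a requirement of equivalence in place of the graphical conditions imposed there.

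**Definition 1 (Split)** *Let $\Gamma$ be a nontrivial district of $G$. Choose an ancestral set $A$ of $G[\Gamma]$ and a district $R\subseteq\Gamma$ of the restriction to $A$. Let $D$ be the set of variables outside $R$ that have a sibling in $R$. Choose $T\subseteq R$ with $T\cup D\neq\emptyset$, and put $C=R-T$. The* split *modifies $G[\Gamma]$ as follows.*

*(1) Each hidden cause with a child in $R$ keeps only its children in $C$. A new hidden cause has children $D$.*

*(2) All arrows from $T$ to $C$ are deleted.*

*(3) All arrows from $fam(R)-T$ to $T$, and from $fam(R)$ to $D$, are added. The arrows within $T$ are extended to a complete dag.*

*The split is* valid *if the result is acyclic and equivalent to $G[\Gamma]$. A model with no valid split is* irreducible.

Note that $D$ is disjoint from $A$. By Lemma 1, a valid split can be carried out in $G$ itself, and it changes no arrow between districts of $G$. Each split divides $\Gamma$, so fewer than $|V|$ valid splits lead to an irreducible model.

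A split with $T=\emptyset$ is a *cut*. For cuts, and for one other kind of split, half of validity is automatic.

**Lemma 3** *In Definition 1, suppose that $A$ is ancestral in $G$, and that $T$ is empty or consists of one variable with no child in $A$. Let $G'$ result from applying the modifications to $G$. Then $G$ and $G'$ have a common order, and $K_G(\Gamma)\subseteq K_{G'}(\Gamma)$. If $M(G')\subseteq M(G)$, the split is valid.*

**Proof:** Any order of $G$ that lists $A-T$ first and $T$ next is an order of $G'$.

Fix a positive theory on $G$, and let $\lambda$ be the hidden causes with a child in $R$. Write
$$\pi(\lambda)\prod_{v\in R}f_v(x_v\mid x_{pa(v)},\lambda_v)=q(x_{fam(R)})\,\pi(\lambda\mid x_{fam(R)}),$$
where the last factor sums to one over $\lambda$. In $G'$, the members of $D$ all see $x_{fam(R)}$. They can use their new hidden cause to draw a common sample from this last factor, and then apply their old mechanisms.

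The old mechanisms on $C$ produce the kernel $q_C=\sum_{x_T}q$. If $T$ is nonempty, give its member the mechanism $q/q_C$. This reproduces the kernel of $\Gamma$. The last assertion follows from (F3), using the common order. □

## 3 Patterns of Irreducible Models

To prove that a split is valid, we must generate in $G$ a distribution that appears to need more connections than $G$ has. The method is to generate it on a very rare event, on which the hidden causes happen to guess all the required information. If an equivalent model has different districts or a different order, some of its kernels are conditioned on that event. The small probability then cancels. Nearly constant variables are used for a different purpose in [Evans 12], and the effect of conditioning on a success event is studied in [Carey et al 25].

Let $A$ be ancestral in $G$, and let $R$ be a district of $G_A$ lying in a nontrivial district of $G$. Define $D$ as before, and put $B=fam(R)$. Fix a theory on $G$ with mechanisms $f_v$ and distribution $P_0$. Let $\mu$ denote its hidden causes that have no child in $R$. A *rival* of this theory at $R$ is a positive distribution of the form
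$$P_1(x)=q(x_B)\sum_{\nu,\mu}\pi(\nu)\pi(\mu)\prod_{v\in D}g_v(x_v\mid x_B,x_{pa(v)},\nu,\mu_v)\prod_{v\notin R\cup D}f_v(x_v\mid x_{pa(v)},\mu_v).$$
Here $q$ is any positive function, $\nu$ is a new finite random variable, and the $g_v$ are any mechanisms.

Every positive theory on the model $G'$ of Lemma 3 generates a rival of a theory on $G$. To obtain that theory, make the variables in $T\cup D$ independent and uniform, and keep the other mechanisms. We call it the *companion* theory. The two distributions agree on $A-T$.

Now choose a *signal* $s\in R\cup D$. Choose also a directed path $F$ starting at $s$, each of whose arrows belongs to some model equivalent to $G$. Unless stated otherwise, $F=\{s\}$. Call a set $Y\subseteq V$

- *early* if it avoids $F$ and $P_0,P_1$ agree on $Y$;
- *late* if it meets $F$ and $R\subseteq an_G(Y\cup\{s\})$.

**Lemma 4** *Let $P_1$ be a rival, let $H\equiv G$, and fix an order of $H$. For a district $\Delta$ of $H$, either of the following conditions implies $P_1[\Delta]\in K_H(\Delta)$:*

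*(1) For each $v\in\Delta$, either $pre(v)\cup\{v\}$ is early or $pre(v)$ is late.*

*(2) $\Delta=F=\{s\}$, the set $pre(s)$ is early, and $pre(s)\cup\{s\}$ is late.*

**Proof:** We perturb the theory on $G$. Each of the $m$ hidden causes with a child in $R$ receives an independent extra component. With probability $1-\varepsilon$ this component is blank. Otherwise it is a uniformly chosen *message* $(b,\nu)$, where $b$ is a value of $X_B$. Add a failure symbol $\dagger$ to every observed domain. A variable with a failed parent fails. All other variables behave as follows.

- A member $v$ of $R$ uses $f_v$ if all its extra components are blank. It outputs $b_v$ if they all carry the same message $(b,\nu)$ and its parents have the values listed in $b$. In every other case it fails.
- One fixed member of $R$ applies an additional random test before outputting $b_v$. It passes with probability proportional to $q(b)\pi(\nu)$, and otherwise fails.
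- A member $v$ of $D$ uses $g_v$, with $b$ in place of $x_B$, if all its extra components carry the same message $(b,\nu)$. Otherwise it uses $f_v$.
- Every other variable uses $f_v$.

The signal $s$ attaches a star to its value whenever it acts on a message without failing. Its children ignore the star. Finally, use (F4) to copy the star along $F$. The resulting distribution $P_\varepsilon$ lies in $M(G)=M(H)$.

Let $E$ be the event that $s$ is starred and no member of $R$ fails. Since $R$ is connected by hidden causes, on $E$ all $m$ causes carry the same message $(b,\nu)$. Moreover $b$ is the actual value of $X_B$, and no variable fails. Write $x^*$ for $x$ with stars attached on $F$. Multiplying the mechanisms and summing over $\nu,\mu$ gives
$$\Pr(E,\;X=x^*)=c\,\varepsilon^mP_1(x),$$
where $c>0$ is independent of $x$ and $\varepsilon$.

If $Y$ is late, the event $X_Y=x_Y^*$ implies $E$, because failures pass to all descendants. Hence
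$$P_\varepsilon(x_Y^*)=c\,\varepsilon^mP_1(x_Y).$$
If $Y$ is early, then $P_\varepsilon(x_Y^*)\to P_0(x_Y)=P_1(x_Y)$ as $\varepsilon\to0$.

Under condition (1), each factor of $P_\varepsilon[\Delta](x^*)$ is a ratio of two early marginals or of two late marginals. Therefore
$$P_\varepsilon[\Delta](x^*)\longrightarrow P_1[\Delta](x).$$
Take a theory on $H$ that generates $P_\varepsilon$. Transfer its mechanisms on $\Delta$ to the original domains by identifying $x_v$ with $x_v^*$ and replacing every other output by a fixed value. By (F3), the resulting kernel $Q_\varepsilon\in K_H(\Delta)$ satisfies $Q_\varepsilon(x)\ge P_\varepsilon[\Delta](x^*)$. Both $Q_\varepsilon$ and $P_1[\Delta]$ sum to one over $x_\Delta$, so $Q_\varepsilon\to P_1[\Delta]$. Now apply (F2).

Under condition (2),
$$\frac{P_\varepsilon(x_s^*\mid x_{pre(s)})}{c\,\varepsilon^m}\longrightarrow P_1(x_s\mid x_{pre(s)}).$$
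The left side depends only on the values of $s$ and its parents in $H$. The limit has the same property, so it is a mechanism for $s$. □

The first consequence is that information from a confounded variable cannot travel backward out of its district.

**Lemma 5** *Let $H$ be irreducible, let $G\equiv H$, and fix an order of $H$. Let $s$ belong to a nontrivial district $\Delta$ of $H$. Suppose that $u\notin\Delta$ precedes $s$, with no member of $\Delta$ between them. Then $G\cup H$ has no directed path from $s$ to $u$ whose intermediate variables all follow $s$.*

**Proof:** Suppose $F$ is such a path. Put $A=pre(s)\cup\{s\}$, let $R$ be the district of $s$ in $H_A$, and take $T=\{s\}$. Let $P_1$ be generated by a positive theory on the split model $H'$.

Apply Lemma 4 with $H$ in both roles, using the companion theory and the path $F$. If $v\in\Delta$ precedes $s$, it precedes all of $F$, so $pre(v)\cup\{v\}$ is early. For any other $v\in\Delta$, the set $pre(v)$ contains $u$ and $R-\{s\}$, so it is late. Thus $P_1[\Delta]\in K_H(\Delta)$.

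The other districts are unchanged in $H'$, so $P_1\in M(H)$. By Lemma 3 the split is valid, a contradiction. □

The second consequence is that an irreducible model confounds no variable unnecessarily.

**Lemma 6** *Let $G$ be irreducible and $G\equiv H$. Every variable that is unconfounded in $H$ is unconfounded in $G$.*

**Proof:** Suppose that $s$ is unconfounded in $H$ but lies in a nontrivial district $\Gamma$ of $G$. We find a valid split of $\Gamma$.

Fix an order of $H$, and put $S=pre(s)$ and $A=an_G(S\cup\{s\})$. Let $R$ be the district of $s$ in $G_A$. Consider any rival at $R$ that agrees with $P_0$ on $S$. With signal $s$, subsets of $S$ are early and supersets of $S\cup\{s\}$ are late. Lemma 4 applies to every district of $H$, so the rival is in $M(G)$.

If $R\neq\Gamma$, then $D\neq\emptyset$. Applying this observation to companion theories shows that the cut at $R$ is valid. So assume $R=\Gamma$, and put $B=fam_G(\Gamma)$ and $S_0=S\cap B$. We claim that, for every distribution $P$ on $B$,
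$$P\in M(G_B)\quad\Longleftrightarrow\quad P_{S_0}\in M(G_{S_0}).\tag{$*$}$$

The forward implication follows from (F1), since $S_0$ is ancestral in $H_B$. For the converse, we may assume that $P$ is positive. Extend a theory for $P_{S_0}$ by independent uniform variables on $B-S_0$, and give the variables outside $B$ one-point domains. Since $D=\emptyset$ and $q$ is arbitrary, $P$ is a rival of this theory. The two agree on $S$, which proves $(*)$.

We now work in $G_B$. Put $\Pi=B-\Gamma$.

*Case 1: $\Pi$ and all its parents lie in $S_0$.* Then $T=B-S_0$ is a subset of $\Gamma$ containing $s$. Apply the split with $R=\Gamma$ and this $T$ to $G_B$. The result is $G_{S_0}$ followed by a complete dag on $T$, with every member of $S_0$ a parent of every member of $T$. By $(*)$ it is equivalent to $G_B$. It therefore has the same links, and hence the same arrows between $\Gamma$ and $\Pi$. Lemma 1(1) shows that the split is valid.

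*Case 2: some $u\in\Pi$ lies outside $S_0$ or has a parent $t$ outside $S_0$.* Fix an order of $G_B$, and let $w$ be the last member of $\Gamma$. Then $u$ precedes $w$. Consider a cut of $\Gamma$ with ancestral set $pre(w)$, so that its set $D$ is $\{w\}$. Let $Q$ be the kernel of $\Gamma$ in a positive theory on the cut model. By Lemma 3, it suffices to show that $Q\in K_G(\Gamma)$.

Define $Q_0$ by keeping the mechanisms of the members of $\Gamma$ before $u$ and making the later members uniform. Then $Q_0\in K_G(\Gamma)$, and $Q_0$ does not depend on $x_u$. Give $u$ an extra value $\circ$. Let $\widehat Q$ equal $Q_0$ when $x_u=\circ$, and $Q$ otherwise.

Let $P_\delta$ be $\widehat Q$ times the following product distribution on $\Pi$. The variable $u$ equals $\circ$ with probability $1-\delta$ and is otherwise uniform, and the other variables are uniform. This distribution is generated by the cut model with added arrows from $u$ to the later members of $\Gamma$. Hence $P_\delta[\Gamma]=\widehat Q$.

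Let $\overline P=\lim_{\delta\to0}P_\delta$. It belongs to $M(G_B)$ and makes $u$ constant. Put $S_1=S_0-\{u\}$ and
$$\widetilde P_\delta(x)=P_\delta(x)\,\frac{\overline P(x_{S_1})}{P_\delta(x_{S_1})}.$$
We show that $\widetilde P_\delta\in M(G_B)$. If $u\notin S_0$, this follows at once from $(*)$.

Otherwise, modify $\widetilde P_\delta$ by appending the value of $u$ to that of $t$ and making $u$ constant. The modified distribution agrees with $\overline P$ on $S_0$, so it is in $M(G_B)$ by $(*)$. By (F4) we may copy the appended value back to $u$. The result agrees with $\widetilde P_\delta$ on $S_0$, and $(*)$ again gives $\widetilde P_\delta\in M(G_B)$.

The ratio $\widetilde P_\delta/P_\delta$ tends uniformly to one, so $\widetilde P_\delta[\Gamma]\to\widehat Q$. By (F2) and (F3), $\widehat Q\in K_G(\Gamma)$. Restricting $u$ to its original values gives $Q\in K_G(\Gamma)$. □

These lemmas lead to the canonical representation.

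**Definition 2 (Pattern)** *The* pattern *of an irreducible model consists of:*

*(1) its links and its partition into districts;*

*(2) its arrows that join different districts and have a confounded end;*

*(3) its uncoupled head-to-head nodes at unconfounded variables.*

**Theorem 1** *Two irreducible models $G$ and $H$ are equivalent if and only if they have the same pattern and $G[\Gamma]\equiv H[\Gamma]$ for every nontrivial district $\Gamma$.*

**Proof:** Suppose the conditions hold. By Lemma 2 we may assume that each unconfounded variable has the same parents in both models. Every district then has the same kernels in both, and (F3) gives equivalence.

Conversely, suppose $G\equiv H$. We proceed in three steps.

*Unconfounded variables.* By Lemma 6 these are the same in both models. By (F1), so are the links and the nodes in part (3) of the pattern.

Suppose an arrow between an unconfounded $u$ and a confounded $v$ differs, say $u\to v$ in $H$ and $v\to u$ in $G$. Order $H$ by listing the nondescendants of $u$, then $u$, then its descendants in $an_H(v)$, and then the rest. Let $s$ be the first member of the $H$-district of $v$ that follows $u$. Then $s\in an_H(v)$, and the path $s\to\cdots\to v\to u$ contradicts Lemma 5.

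Lemma 2 therefore applies. Its reversals change neither the pattern of $H$ nor $H[\Delta]$ for any nontrivial $\Delta$, so they preserve irreducibility. We may thus assume that the models agree on all arrows with an unconfounded end. By Lemma 1(1), each unconfounded variable is then a block by itself.

*Blocks.* Suppose that a block $Z$ meets two districts of $H$. All its members are confounded. In a block order of $H$, let $s$ be the first member of $Z$ that is outside the district of the first member. Some directed path in $G\cup H$ leads from $s$ back to that first member. Stop the path at the first variable $u$ that precedes $s$. Then $u\in Z$, and this path contradicts Lemma 5.

So each block lies within one district of $H$. By symmetry, it also lies within one district of $G$.

*Districts.* Suppose that two siblings of $G$ lie in different districts of $H$. They must lie in different blocks. Choose such a pair $c,y$ so that the later of their blocks, $Y\ni y$, is as early as possible. Let $A$ be the union of the blocks before $Y$, and let $R$ be the district of $c$ in $G_A$. By the choice of $Y$, the set $R$ lies within the $H$-district of $c$. Also $y\in D$.

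Let $P_1$ be generated by a positive theory on the cut of $G$ at $R$. It agrees with its companion on $A$. Use a block order of $H$, and consider a district $\Delta$ of $H$.

If $\Delta$ avoids $Y$, take $y$ as the signal. Each member of $\Delta$ either lies in $A$ or follows all of $A\cup Y$, so condition (1) of Lemma 4 holds.

If $\Delta$ contains $Y$, take the last member of $R$ as the signal. This variable is outside $\Delta$. Initial segments that omit it are early, and those that contain it are late. So condition (1) holds again.

Thus $P_1\in M(H)=M(G)$ and the cut is valid, a contradiction. By symmetry, the models have the same districts. Their arrows between districts agree, since a reversed arrow would put both its ends in one block. Lemma 1(1) now gives $G[\Gamma]\equiv H[\Gamma]$. □

In particular, the pattern reached by splitting does not depend on which valid splits are chosen. We call its districts the *cores* of the equivalence class. Since splits only divide districts, we obtain the following corollary.

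**Corollary 1** *In every model of an equivalence class, each district is a union of cores. The districts equal the cores exactly when the model is irreducible. Two variables therefore lie in one core if and only if every equivalent model connects them by a chain of hidden common causes.*

For instance, suppose each of several variables is unconfounded in some equivalent model. Then a single equivalent model leaves them all unconfounded, even if the separate models have incompatible orders.

## 4 Applications to Equivalence and Causation

For ordinary dags, the criterion of [Verma and Pearl 90] says that equivalence can be checked on sets of three variables. This is the case $k=1$ of the next theorem, which places no bound on the number of parents.

**Theorem 2** *Fix $k$, and consider models whose districts have at most $k$ members.*

*(1) $G\equiv H$ if and only if $G_S\equiv H_S$ for every $S$ with $|S|\le k+2^k$.*

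*(2) There is a polynomial-time algorithm, depending on $k$, that decides equivalence.*

*(3) There is a number $N(k)$ such that any two inequivalent models are distinguished by a distribution with at most $k+2^k$ nonconstant variables, each taking at most $N(k)$ values.*

**Proof:** Define the *type* of an outside parent of a district $\Gamma$ to be its set of children in $\Gamma$. There are fewer than $2^k$ types. In a kernel, parents of the same type can be combined into one variable with a product domain. So when two models have the same arrows entering $\Gamma$, their kernels can be compared after keeping just one parent of each type. The same holds for testing a split, because a split treats parents of the same type alike.

(1) Necessity is (F1). For sufficiency we may assume that both models are irreducible, since valid splits preserve the equivalence classes of all restrictions.

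Let $\Gamma$ be a nontrivial district of $G$. Let $S$ consist of $\Gamma$, one parent of each type, and at most one further variable. Then $\Gamma$ has no valid split in $G_S$, so it is a core of $G_S$. Since $G_S\equiv H_S$, Corollary 1 puts $\Gamma$ within a district of $H$. By symmetry, $G$ and $H$ have the same districts.

Reducing $G_S$ and $H_S$ to irreducible models now leaves $\Gamma$ and its incident arrows unchanged. By Theorem 1, their arrows between $\Gamma$ and $S-\Gamma$ agree, and $G_S[\Gamma]\equiv H_S[\Gamma]$. The further variable was arbitrary, so all arrows between $\Gamma$ and $V-\Gamma$ agree. Hence $G[\Gamma]\equiv H[\Gamma]$. The rest of the pattern is determined by pairs and triples, and Theorem 1 applies.

(2) Up to renaming, there are finitely many districts of size at most $k$ with at most one parent of each type. A finite table records which of them are equivalent and which splits are valid. Use this table to make both models irreducible, and then check the conditions of Theorem 1.

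(3) There are finitely many inequivalent pairs of models on at most $k+2^k$ variables. Choose a distinguishing distribution for each pair, and apply (1). □

Part (2) proves that the table exists, but gives no procedure for computing it from $k$. No table is needed when the districts are *triangle-free*, meaning that none contains three pairwise linked variables. Such districts may be of any size, siblings may also be joined by arrows, and the dag between districts is unrestricted.

Suppose that $w$ is the only sibling of $v$, and that $pa(v)\subseteq pa(w)$. A *leaf step* replaces their hidden cause by the arrow $v\to w$. This is the cut at $R=\{v\}$. It is valid because, before the step, $w$ can compute $v$ once the randomness of $v$ is placed in their shared cause. It is also an instance of the rules of [Evans 16].

**Corollary 2** *Let $G$ and $H$ have triangle-free districts, and apply leaf steps to each until none remains. They are equivalent if and only if the resulting models have the same pattern, the same sibling pairs, and the same arrows within districts.*

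**Proof:** Let $In(v)$ be the set of parents and siblings of $v$. We first record a fact about triples, which is part of the classification in [Evans 16]. If $u,w\in In(v)$ are unlinked, then this remains so in every equivalent model, and the presence of $v\to w$ is also invariant.

To check it, restrict to the triple and let $a,b$ be independent fair bits. The distribution $(u,v,w)=(a,a\oplus b,b)$ can be generated, whereas $u$ and $w$ are independent given $v$ if either lies outside $In(v)$. Next consider $(u,v,w)=(a,a\oplus b,(a,b))$. It can be generated if $v\to w$ is present. If that arrow is absent, the response of $u$ to $v=0$ is independent of $w$. But it must be $0$ when $w=(0,0)$ and $1$ when $w=(1,1)$, which is impossible.

Now suppose no leaf step remains, and let $v,w$ be siblings in $G[\Gamma]$. Either $w\to v$, or some member of $In(v)-\{w\}$ is unlinked to $w$. The same holds with $v$ and $w$ exchanged, and at most one of the two arrows is present. The fact about triples then shows that $v,w$ are siblings, with the same arrow or absence of an arrow, in every model equivalent to $G[\Gamma]$. In particular, $G$ is irreducible, and so is $H$.

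If $G[\Gamma]\equiv H[\Gamma]$, their sibling pairs therefore agree. Consider any remaining arrow $u\to v$ inside $\Gamma$. The variable $v$ has a sibling, which is unlinked to $u$, so this arrow also agrees. The result follows from Theorem 1. □

We turn finally to causation. In the spirit of [Verma and Pearl 90], but using equivalence of distributions, call $y$ a *genuine cause* of $z$ if every equivalent model contains $y\to z$. Say that $z$ *covers* a set $C$ if $fam(C)\subseteq pa(z)$. The next theorem gives an analogue of the visible arrows of [Zhang 08].

**Theorem 3** *Let $y$ and $z$ lie in different cores of a model $G$. The following conditions are equivalent:*

*(1) $y$ is a genuine cause of $z$.*

*(2) Every equivalent model contains $y\to z$ and has no hidden cause shared by $y$ and $z$.*

*(3) Every equivalent irreducible model contains $y\to z$, and in none of them does $z$ cover the core of $y$.*

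**Proof:** Clearly (2) implies (1).

To show that (1) implies (3), suppose $z$ covers the core $C$ of $y$ in an equivalent irreducible model $H$. Make $z$ a child of every hidden cause of $C$, share the private randomness of each member of $C$ with $z$, and delete the arrows from $C$ to $z$. In the resulting model $L$, the variable $z$ can compute $X_C$, so $M(H)\subseteq M(L)$. The cut of $L$ at $C$ is $H$, so Lemma 3 gives the other inclusion. Thus $L$ is an equivalent model without $y\to z$.

Now assume (3), and suppose some equivalent model violates (2). Reduce it by valid splits to an irreducible model. There $y\to z$ is present, and the two variables are not siblings. Consider the last split before which this was not so. That split either removes a hidden cause of both variables or reverses $z\to y$.

In either case, $y$ and $z$ lie in different parts of the list consisting of $C$, the successive members of $T$, and $D$. Since the new arrow is $y\to z$, the part containing $y$ comes first. By Definition 1, $z$ then covers the new district $\Gamma$ of $y$.

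Later splits do not change the arrows between $\Gamma$ and its complement. They could delete an arrow $u\to z$, for an outside parent $u$ of $\Gamma$, only by reversing it. That would create a cycle through $\Gamma$. So $z$ still covers $\Gamma$ in the final model. It therefore covers the core of $y$, contrary to (3). □

When the core of $z$ contains no parent of the core of $y$, condition (3) involves only arrows between cores. It can then be decided from the pattern alone.

For example, let each pair among $a,b,c$ have its own hidden cause, and add the arrows $a\to z$, $b\to z$ and $z\to c$. Every pair of variables is linked, so the model implies no conditional independence. In its restriction to $\{a,b,c\}$, the three variables cannot all equal one fair coin [Fritz 12]. They can in any fully linked triple that contains an arrow. No equivalent model therefore has an arrow within $\{a,b,c\}$, and this set is a core. By Theorems 1 and 3, all three arrows are genuine causes.

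Two questions remain. We do not know whether the validity of a split, or the equivalence of two versions of a single core, is decidable in general. By Theorem 1, a procedure for comparing models of the form $G[\Gamma]$, where at least one has $\Gamma$ as a single district, would settle both and would decide equivalence for all embedded models. The second question is whether inclusion between models has a similar decomposition.
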